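# Uniform Analysis of Generalization Error in One-Dimensional Normal and Binomial Mixtures with Canonical Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalization error of a singular learning machine is usually evaluated with the machine and the true distribution fixed. Such a result does not tell at which sample size it applies. This paper derives a formula that holds for every sample size $n$, every true distribution in the model, and every number of components, including infinity. The models are mixtures of unit-variance normal distributions or of binomial distributions. The component means lie in a known interval of boundedly many standard deviations, and the success probabilities stay away from 0 and 1. The canonical moments of the true mixing distribution define an effective dimension $d$. Under the uniform prior on the canonical moments, the Bayes generalization error is $\{d/2+O((d+3)/\log(d+3))\}/n$. The maximum likelihood method obeys the same formula with the remainder $O(\sqrt{d+3})$, and we prove a matching local minimax bound. In particular, the minimax Kullback error for normal mixtures on a fixed interval is asymptotic to $\log n/(2n\log\log n)$, and both methods attain it.

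Keywords: Bayes generalization error, Statistical singular models, Canonical moments, Newton diagram

## 1 Introduction

A learning theory should predict the error of a given machine from a given number of samples. For mixture models this is difficult, because the true distribution can lie on a singularity or arbitrarily close to one. Components that are close together, or that have small weights, behave as fewer components until the sample is large enough to separate them.

The algebraic geometrical method (Watanabe, 2001) gives the asymptotic form $\lambda/n$ for a fixed true distribution. Yamazaki, Aoyagi and Watanabe (2010) expressed the Kullback divergence of a binomial mixture by differences of moments and changed coordinates until the Newton diagram became applicable. They obtained $\lambda=K_0-1/4$ for $K_0$ true components and one redundant component. They also pointed out two difficulties. Their change of coordinates stops when more components are redundant, and it is hard to know whether the asymptotic result is valid in an actual situation. Later studies treated any fixed number of redundant components (Rousseau & Mengersen, 2011; Sato & Watanabe, 2019). However, the behavior near a singularity differs from the behavior on it (Watanabe & Amari, 2003; Heinrich & Kahn, 2018), so these studies leave the second difficulty open.

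The statistical literature on normal mixtures determines orders of magnitude. Ghosal and van der Vaart (2001) obtained the rate $1/n$ up to powers of $\log n$, and Ohn and Lin (2023) treated Bayes estimation with a growing number of components. Doss et al. (2023) removed the logarithms for a fixed number of components, with constants depending on that number. Jia et al. (2023) characterized the order of the minimax error by local entropy. The work closest to ours is that of Zhang and Volgushev (2026), who proved the parametric rate for the nonparametric maximum likelihood estimator at a fixed finitely supported mixing distribution. Like them, and like Wu and Yang (2020), we expand the density in orthogonal polynomials and compare moments. To our knowledge, no earlier result gives the leading constant uniformly over the true distribution and the number of components.

In the present paper, we use the classical canonical moments (Skibinsky, 1967; Dette & Studden, 1997) as coordinates, and put the uniform prior on them. These coordinates remove the degeneracy of the Newton diagram for any number of redundant components. They also give an explicit number $d_n$ of directions that $n$ samples can resolve. For normal and binomial mixtures on an interval of bounded standardized length (Section 4.1), we prove that
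$$G(n)=\frac{d_n}{2n}\,(1+o(1))\qquad\text{as } d_n\to\infty,$$
uniformly over all machines and all true distributions that they contain. The error is $O(1/n)$ when $d_n$ is bounded. The same statements hold for the maximum likelihood method, and no estimator has a smaller leading constant throughout a small neighborhood of the true distribution. As a consequence, we obtain the exact minimax constant. We claim novelty for this constant, not for the order of the minimax rate.

The paper proceeds as follows. Section 2 reviews Bayes estimation, and Section 3 introduces the canonical moments. Section 4 states the results for the mixture models, and Section 5 discusses them. The longer proofs are in the Appendices.

## 2 Bayes Estimation and Singularities

In this section, we define the generalization error and recall how singularities determine it.

### 2.1 Bayesian Learning on Mixture Models

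Let $\psi(x|\theta)$, $\theta\in[0,1]$, be densities with respect to a probability measure $\nu$. A mixing distribution $\mu$ on $[0,1]$ defines
$$p(x|\mu)=\int\psi(x|\theta)\,d\mu(\theta).$$
Let $\mathcal M_K$ be the set of mixing distributions with at most $K$ support points, and let $\mathcal M_\infty$ be the set of all mixing distributions. The learning machine is $\mathcal M_K$, where $1\le K\le\infty$. The samples $X^n=(X_1,\dots,X_n)$ are drawn independently from $q(x)=p(x|\mu^*)$, where $\mu^*\in\mathcal M_K$.

Given a prior, the predictive distribution $p(x|X^n)$ is the posterior mean of $p(x|\mu)$. The Bayes generalization error is
$$G(n)=E\Big[\int q(x)\log\frac{q(x)}{p(x|X^n)}\,d\nu(x)\Big].$$
We define $G_{ML}(n)$ in the same way, with $p(x|\hat\mu)$ in place of $p(x|X^n)$. Here $\hat\mu$ is any measurable maximizer of the likelihood over $\mathcal M_K$.

### 2.2 Singularities and the Generalization Error

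Suppose that the sample space is finite, and that the model is positive and analytic in a parameter $w$ with the uniform prior on a cube. Let $H(w)$ be the Kullback divergence from $q$ to the model. If $-\lambda$ is the largest pole of $\int H(w)^z dw$, then
$$G(n)=\lambda/n+o(1/n) \tag{1}$$
(Watanabe, 2009, Chapter 6). We write $\asymp$ for equality up to positive constant factors. Replacing $H$ by a function $\asymp H$ does not change $\lambda$.

**Example 1** *Let $H(w)\asymp w_1^2+\dots+w_d^2$. The right-hand side is non-degenerate, and the compact part of its Newton diagram is a simplex. We have $\lambda=d/2$, however many other parameters the machine has.*

The remainder in Eq. (1) depends on $q$ and on the machine. Our aim is a formula whose remainder does not.

## 3 Canonical Moments and Non-degenerate Coordinates

In this section, we introduce coordinates on the set of mixing distributions.

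Let $m_j=\int\theta^jd\mu$. Given $m_1=u_1$, the second moment ranges from $m_1^2$ to $m_1$. Hence $m_2=u_1^2+u_2\,u_1(1-u_1)$ for some $u_2\in[0,1]$. In general, the *canonical moment* $u_j$ is the relative position of $m_j$ in the range that the earlier moments allow. The length of this range is
$$R_j(u)=\prod_{i<j}v_i,\qquad v_i=u_i(1-u_i).$$
We use three classical facts (Dette & Studden, 1997, Chapters 1, 2 and 8; Karlin & McGregor, 1959).

**(C1)** Every $u\in[0,1]^\infty$ determines a distribution $\mu_u$, and every distribution on $[0,1]$ arises in this way. The entries after the first 0 or 1 are irrelevant. We have $\mathcal M_K=\{\mu_u: u_{2K}=0\}$. If $\mu_u$ has exactly $K$ support points, all in $(0,1)$, then $0<u_j<1$ for $j<2K$.

**(C2)** Consider the random walk on $\{0,1,2,\dots\}$ that starts at 0 and always steps from 0 to 1. From $i\ge1$ it steps down with probability $u_i$, and up otherwise. Then $m_j(u)$ is the probability of being at 0 at time $2j$.

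**(C3)** Let $\mathcal P_j^\pm$ be the set of polynomials $\pm\prod_{i=1}^j(\theta-z_i)$, with all $z_i\in[0,1]$, that are nonnegative on $[0,1]$. Then
$$u_jR_j=\min_{P\in\mathcal P_j^+}\int P\,d\mu_u,\qquad (1-u_j)R_j=\min_{P\in\mathcal P_j^-}\int P\,d\mu_u .$$

Fix $u^*$ with $\mu_{u^*}=\mu^*$. A star denotes the value at $u^*$, the symbol $\Delta$ denotes the difference from that value, and $\partial_l=\partial/\partial u_l$.

**Lemma 1** *For $l'\le l\le j$,*
$$R_j^*|\Delta u_j|\le\sum_{i=0}^{j-1}\binom ji|\Delta m_{j-i}|, \tag{2}$$
$$\max\{|\partial_lm_j|,\ v_{l'}|\partial_{l'}\partial_lm_j|\}\le j^2\binom{2j}{j-l}R_l . \tag{3}$$

Proof: The coefficient of $\theta^{j-i}$ in a member of $\mathcal P_j^\pm$ is at most $\binom ji$ in absolute value. By (C3), both $|\Delta(u_jR_j)|$ and $|\Delta((1-u_j)R_j)|$ are bounded by the right-hand side of Eq. (2). The identity
$$R_j^*\Delta u_j=(1-u_j)\Delta(u_jR_j)-u_j\Delta((1-u_j)R_j)$$
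then gives Eq. (2).

By (C2), $m_j$ is a sum over paths of weights $\prod_iu_i^{a_i}(1-u_i)^{b_i}$ with $a_i+b_i\le j$. Only the paths that reach $l$ depend on $u_l$. By the reflection principle, there are at most $\binom{2j}{j-l}$ of them. Each has $a_i,b_i\ge1$ for all $1\le i<l$. The first two derivatives of $u^a(1-u)^b$ are bounded by $j$ and $j^2$ when $a+b\le j$. This gives Eq. (3).
(End of Proof)

**Definition 1 (canonical prior)** *The canonical prior $\Pi$ on $\mathcal M_K$ makes $u_j$, $j<2K$, independent and uniform on $[0,1]$, and sets $u_j=0$ for $j\ge2K$.*

For finite $K$ we also take $u_j^*=0$ for $j\ge2K$. Random distributions with independent canonical moments go back to Chang et al. (1993).

## 4 Application to the Mixture Models

We first specify the components, then compare the divergence with the canonical moments, and finally evaluate the generalization error.

### 4.1 Mixtures of Normal and Binomial Distributions

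Fix $B\ge2$. The component with parameter $\theta\in[0,1]$ is one of the following.

- **Normal.** The variance is 1 and the mean is $L\theta$, where $0<L\le B$.
- **Binomial.** There are $N$ trials with success probability $b_0+(b_1-b_0)\theta$, where $1/B\le b_0<b_1\le1-1/B$ and $L=(b_1-b_0)\sqrt{N/(b_0(1-b_0))}\le B$.

Every constant $C$, and every constant in $O(\cdot)$, depends only on $B$ and on any subscripts shown. Its value may change from line to line. In particular, it does not depend on $n$, $N$, $K$ or $\mu^*$.

Let $\nu$ be the component with $\theta=0$. Standardize $x$ to have mean 0 and variance 1 under $\nu$, and let $h_j$ be the orthonormal polynomials of $\nu$. The Hermite and Krawtchouk generating functions give
$$\psi(x|\theta)=\sum_{j\ge0}\omega_j\theta^jh_j(x),\qquad \omega_j=\frac{L^j}{\sqrt{j!}}\quad\text{or}\quad\omega_j=\frac{L^j}{N^{j/2}}\binom Nj^{1/2},$$
respectively. In the binomial case, $h_j=0$ and $\omega_j=0$ for $j>N$. In both cases,
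$$\omega_j\le B\omega_{j-1}/\sqrt j. \tag{4}$$

**Definition 2 (effective dimension)** *Let*
$$\sigma_j=\omega_j\prod_{i<j}u_i^*(1-u_i^*).$$
*The effective dimension $d_n=d_n(\mu^*)$ is the largest $j\ge1$ with $n\sigma_j^2\ge1$, or 0 if there is none. We put $\kappa=d_n+3$.*

If $\mu^*\in\mathcal M_{K_0}$, then $d_n\le2K_0$. For every $\mu^*$, Eq. (4) gives $d_n\le C\log n/\log\log n$ for $n\ge3$.

### 4.2 Kullback Divergence of the Mixture Models

Let $\|\cdot\|_s$ be the $L^s$ norm under the true distribution, and let $\|\cdot\|=\|\cdot\|_2$. We write
$$f_u=\frac{p(\cdot|\mu_u)}{q}-1=\sum_{j\ge1}y_jg_j,\qquad y_j=\omega_j\Delta m_j,\qquad g_j=\frac{h_j}{q}.$$
Each $g_j$ has mean zero under the true distribution. For $j\ge l$, put
$$c_{jl}=j^2(4B\sqrt j)^{j-l}/(j-l)!\,.$$

**Lemma 2** *There is a function $M(x)=e^{C(1+|x|)}$ such that $1/M\le\psi\le M$ and $\int M^sd\nu\le C_s$. Moreover, the following hold for $s\ge2$ and $D\ge1$.*

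*(a) $\|g_j\|\le e^{C\sqrt j}$ and $\|g_j\|_s\le C_s^{\,j}$.*

*(b) $\sum_jD^j|y_j|\le C_D\|f_u\|^{0.99}$.*

*(c) $\sigma_j|\Delta u_j|\le e^{C\sqrt j}\|f_u\|$.*

*(d) $j^2\binom{2j}{j-l}\omega_j\le c_{jl}\omega_l$ and $|y_j|\le\sum_{l\le j}c_{jl}\sigma_l|\Delta u_l|$.*

*(e) $\sum_{j\ge l}c_{jl}D^{j-l}(1+\|g_j\|)\le e^{C_D\sqrt l}$.*

The proof is in Appendix A. For a fixed model, the lemma supplies non-degenerate coordinates for any number of redundant components.

**Theorem 1** *Fix a binomial model with $N\ge2K_0$ and a true mixing distribution with exactly $K_0$ support points, all in $(0,1)$. For every $K$ with $K_0<K\le\infty$,*
$$H(u)\asymp\sum_{j<2K_0}(u_j-u_j^*)^2+u_{2K_0}^2 ,$$
*and the canonical prior gives $G(n)=K_0/n+o(1/n)$.*

Proof: The sample space is finite and all probabilities are bounded below, so $H(u)\asymp\|f_u\|^2$ (Yamazaki et al., 2010, Lemma 1). By Lemma 2(a), (c) and (d), $\|f_u\|^2\asymp\sum_{j\le N}\sigma_j^2(\Delta u_j)^2$. By (C1), $\sigma_j>0$ exactly for $j\le2K_0$, and $u_{2K_0}^*=0$. The model is a polynomial in $u_1,\dots,u_N$, so Example 1 and Eq. (1) apply.
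(End of Proof)

In Theorem 1, $d_n=2K_0$ for large $n$, so that $\lambda=d_n/2$. We next show that this relation survives when nothing is fixed.

### 4.3 Analysis of Generalization Error

Our main theorem is the following.

**Theorem 2** *Consider either model of Section 4.1, with the canonical prior. For all $1\le K\le\infty$, all $\mu^*\in\mathcal M_K$ and all $n\ge1$,*
$$\Big|G(n)-\frac{d_n}{2n}\Big|\le\frac{C\kappa}{n\log\kappa},\qquad \Big|G_{ML}(n)-\frac{d_n}{2n}\Big|\le\frac{C\sqrt\kappa}{n}.$$

Proof: We describe the idea here and give the complete argument in Appendix B. By Lemma 2, the coordinates $\sigma_j\Delta u_j$ distort distances by at most $e^{C\sqrt\kappa}$. Near $j=d_n$, each step decreases $\sigma_j$ by a factor of order $\sqrt\kappa$ or more. The distortion is therefore overcome within $O(\sqrt\kappa/\log\kappa)$ steps.

The coordinates before this window are so well resolved that the model is flat in their directions. Each contributes $1/(2n)$. The coordinates after the window are invisible. All the singular behavior occurs in the window, and it contributes only to the remainder.
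(End of Proof)

The next theorem shows that the leading term is optimal at every true distribution.

**Theorem 3** *Consider either model of Section 4.1. Let $1\le K_0\le\infty$ and $\mu^*\in\mathcal M_{K_0}$, and put*
$$\mathcal N=\{\mu_u\in\mathcal M_{K_0}:\ n\|f_u\|^2\le4\kappa^{3/2}\}.$$
*Every density estimator $\hat p$ based on $n$ samples satisfies*
$$\sup_{\mu\in\mathcal N}E_\mu\Big[\int p(x|\mu)\log\frac{p(x|\mu)}{\hat p(x)}\,d\nu\Big]\ge\frac{d_n(\mu^*)-C\sqrt\kappa}{2n}.$$

The proof is in Appendix C.

**Corollary 1** *Consider either model of Section 4.1. Let $\bar d$ be the largest $j\le2K_0$ with $\sqrt n\,\omega_j\ge4^{j-1}$, or 0 if there is none. The minimax generalization error over $\mathcal M_{K_0}$ is*
$$\frac{\bar d+O(\sqrt{\bar d+3})}{2n}.$$
*As $\bar d\to\infty$, both estimators of Theorem 2 with $K=\infty$ attain it up to a factor $1+o(1)$, simultaneously for all $K_0$. For normal mixtures with fixed $L$ and $K_0=\infty$, it equals*
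$$(1+o(1))\,\frac{\log n}{2n\log\log n}.$$

Proof: On $\mathcal M_{K_0}$ we have $R_j\le4^{1-j}$, and $R_j=0$ for $j>2K_0$. Equality holds for $j\le2K_0$ when $u_i=1/2$ for all $i<2K_0$. Thus $\bar d=\max_{\mathcal M_{K_0}}d_n$, and Theorems 2 and 3 apply. In the normal case the condition on $j$ is $j!\,(16/L^2)^j\le16n$, and Stirling's formula gives the last claim.
(End of Proof)

## 5 Discussion and Conclusions

First, let us consider the meaning of the results. The quantity $d_n/2$ acts as a learning coefficient at a finite sample size. It is defined by a product of canonical moments, and no resolution of singularities is needed to find it. The number $K$ of components of the machine does not appear in it. With the usual priors, in contrast, each redundant component has a cost; for one-dimensional Poisson mixtures this cost is $1/4$ (Sato & Watanabe, 2019). Corollary 1 shows that, with the canonical prior, even knowing the true number of components does not improve the leading term of the worst-case error as $\bar d\to\infty$.

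Second, we state the limits of the results. The Bayes formulas concern the canonical prior, and not the Dirichlet prior with independent locations. The interval of the component parameter is known, and the constants depend on its standardized length. Since $d_n$ grows slowly and the constants have not been optimized, the bounds are not intended as numerical approximations. When $d_n$ stays bounded, as it does in one fixed binomial model, Theorem 2 gives only a uniform $O(1/n)$ bound, and the exact pointwise limit comes from Theorem 1. Poisson components, unknown variances and multidimensional parameters are not covered. Extending the formula to them is a subject for future study.

## A Proof of Lemma 2

In the normal case, $\log\psi=L\theta x-L^2\theta^2/2$. In the binomial case, $\psi=\prod_{i=1}^N(1+L\theta\varepsilon_i/\sqrt N)$ and $x=N^{-1/2}\sum\varepsilon_i$, where the $\varepsilon_i$ are standardized Bernoulli variables. Each factor lies in $[1/B,B]$, so $|\log\psi-L\theta x|\le C$. This gives $M$, and hence $1/M\le p(\cdot|\mu)\le M$ for every $\mu$.

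The polynomials satisfy $xh_j=a_{j+1}h_{j+1}+a'_jh_j+a_jh_{j-1}$. In the normal case, $a_j=\sqrt j$ and $a'_j=0$. In the binomial case,
$$a_j=\sqrt{j(N-j+1)/N},\qquad a'_j=j(1-2b_0)/\sqrt{Nb_0(1-b_0)}.$$
All these coefficients are at most $C\sqrt j$ in absolute value, so $\|x^ih_j\|_{L^2(\nu)}\le C^i(j+i)^{i/2}$. We use the elementary bound
$$\sum_{i\ge0}\frac{D^i(j+i)^{i/2}}{i!}\le\sum_{i\ge0}\frac{(2D)^i(j^{i/2}+i^{i/2})}{i!}\le e^{C_D\sqrt{j+1}}. \tag{5}$$
Expanding $M^s$ in powers of $|x|$, we obtain $\|M^sh_j\|_{L^2(\nu)}\le e^{C_s\sqrt{j+1}}$. The case $j=0$ gives the moments of $M$.

(a) We have $\|g_j\|^2\le\int Mh_j^2d\nu$. Hypercontractivity for normal variables and for products of Bernoulli variables states that $\|h_j\|_{L^s(\nu)}\le C_s^{\,j}$, with $C_s$ independent of $N$ (O'Donnell, 2014, Theorem 10.21 and Chapter 11). The Cauchy–Schwarz inequality then bounds $\|g_j\|_s^s\le\int M^s|h_j|^sd\nu$.

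(b) Since $y_j=\int f_uh_jq\,d\nu$,
$$|y_j|\le e^{C\sqrt j}\|f_u\|. \tag{6}$$
Also $|y_j|\le\omega_j\le B^j/\sqrt{j!}$. Take the geometric mean of these bounds with weights $0.99$ and $0.01$, and sum.

(c) Eq. (4) gives $\binom ji\omega_j\le\omega_{j-i}(B\sqrt j)^i/i!$. Combine this with Eqs. (2) and (6).

(d) Put $i=j-l$. The first claim follows from Eq. (4), $\binom{2j}i\le(2j)^i/i!$ and $j!/l!\ge(j/e)^i$. For the second, move from $u^*$ to $u$ one coordinate at a time, in the order $j,j-1,\dots,1$. While the $l$th coordinate moves, $R_l=R_l^*$, so Eq. (3) applies.

(e) Use $j^2\le l^24^{j-l}$ and $\|g_j\|\le e^{C\sqrt l}e^{C(j-l)}$, and apply Eq. (5).
(End of Proof)

## B Proof of Theorem 2

### B.1 Notation

Put $d=d_n$ and
$$s_j=\sqrt n\,\sigma_j,\qquad Z_j=s_j\Delta u_j,\qquad F_u=\sqrt n\,f_u,\qquad t(u)=\max\{1,|Z_1|,\dots,|Z_d|\}.$$
By Eq. (4) and $s_{d+1}<1$,
$$s_{j+1}\le\frac{Bv_j^*s_j}{\sqrt{j+1}},\qquad s_{d+1+i}\le\min\Big\{\frac{B^i}{\sqrt{i!}},\ \Big(\frac B{\sqrt{d+1}}\Big)^i\Big\}. \tag{7}$$
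Since $d\le C\log n/\log\log n$, we have $D^\kappa\le C_Dn^{0.01}$ for every $D$. The Kullback divergence to any mixture is at most $\|f_u\|^2\le C$. We may therefore assume that $n$ exceeds any given constant.

Let $\xi(g)=n^{-1/2}\sum_i\{g(X_i)-Eg(X_i)\}$. For a function $F$ of mean zero, define
$$|F|_\xi=\|F\|+|\xi(F)|,\qquad Q(F)=\xi(F)-\|F\|^2/2 .$$
For a non-random finite-dimensional space $V$ of such functions, let $\xi_V\in V$ be the vector representing $\xi$ on $V$. Then $E\|\xi_V\|^2=\dim V$.

Define the random variables
$$\eta_l=\sum_{j\ge l}c_{jl}|g_j|_\xi,\qquad \Xi=1+\sum_{l\le d}\eta_l+\sum_{l>d}s_l\eta_l .$$
We have $E\xi(g_j)^4\le3\|g_j\|^4+\|g_j\|_4^4/n$. By Lemma 2(a) and (e),
$$(E\eta_l^4)^{1/4}\le e^{C\sqrt l}(1+n^{-1/4}C^l).$$
The bound $C^d=O(n^{1/4})$ and Eq. (7) give $(E\Xi^4)^{1/4}\le e^{C\sqrt\kappa}$.

We can thus fix $\Lambda=e^{C\sqrt\kappa}\ge\max\{16,B,\kappa\}$ such that $E\Xi^4\le\Lambda^4$ and, by Lemma 2(c) and (d),
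$$|Z_j|\le\Lambda\|F_u\|\ \ (j\le d),\qquad |F_u|_\xi\le\sum_l\eta_l|Z_l|\le\Xi\,t(u). \tag{8}$$
Deleting the terms $|\xi(g_j)|$ from $\Xi$ leaves a non-random number that is at most $\Lambda$. Hence each estimate below for $|\cdot|_\xi$ has a non-random version for $\|\cdot\|$, with $\Lambda$ in place of $\Xi$. For example, $\|F_u\|\le\Lambda t(u)$.

Under the prior, the $Z_j$ are independent. Each is either zero or uniform on an interval containing 0. Therefore
$$\Pi(|Z_j|\le\tau a)\le\tau\,\Pi(|Z_j|\le a)\qquad(a>0,\ \tau\ge1). \tag{9}$$

### B.2 Quadratic Approximation

For a constant $D$, put $S=\sum_jD^{-j}|g_j|$, and consider
$$\sum_jD^{-j}|\xi(g_j)|,\qquad \sum_{i,j}D^{-i-j}|\xi(g_ig_j)|,\qquad \frac1n\sum_iS(X_i)^3M(X_i)^2 .$$
If $D$ is large enough, Lemma 2(a) and the Marcinkiewicz–Zygmund inequality bound their 200th moments by $C$. Let $\Omega_1$ be the event that all three are at most $n^{0.01}$. Then $P(\Omega_1^c)\le Cn^{-2}$. In this subsection we work on $\Omega_1$.

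Let $f=f_u$ correspond to any member of $\mathcal M_\infty$. Put $\rho=\|f\|$ and $\ell(f)=\sum_i\log(1+f(X_i))$. Lemma 2(b) gives $|f|\le C\rho^{0.99}S$. Since $1+f\ge M^{-2}$,
$$|\log(1+f)-f+f^2/2|\le M^2|f|^3 .$$
It follows that
$$|\xi(F_u)|\le Cn^{0.51}\rho^{0.99},\qquad |\ell(f)-Q(F_u)|\le Cn^{0.01}(\sqrt n\,\rho^{1.98}+n\rho^{2.97}),$$
$$-\int q\log(1+f)\,d\nu=\rho^2/2+O(\rho^{2.97}). \tag{10}$$

For $\rho\le n^{-0.4}$ we get $|\ell-Q|\le Cn^{-1/6}$. At $\rho=n^{-0.4}$, both $\ell$ and $Q$ are at most $-n^{0.2}/4$. They are concave in the mixing distribution and vanish at $\mu^*$, so the same upper bound holds for all $\rho\ge n^{-0.4}$.

On $\{t=1\}$ we have $\rho\le\Lambda/\sqrt n\le Cn^{-0.49}$, so $\ell,Q\ge-Cn^{0.03}$. By Eq. (9) and $s_j\le C\sqrt n$, this set has prior mass at least $\exp(-C\log^2n)$.

Define $d\pi\propto e^{Q(F_u)}d\Pi$. The last three paragraphs show that both $\pi$ and the posterior give mass $O(n^{-2})$ to $\{\rho>n^{-0.4}\}$. On the complement, their density ratio is $1+O(n^{-1/6})$ and $\|F_u\|\le n^{0.1}$. Let $\bar F$ be the posterior mean of $F_u$, and let $\hat F=F_{\hat u}$ correspond to $\hat\mu$. We obtain
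$$\|\bar F-E_\pi F\|\le C,\qquad Q(\hat F)\ge\sup_{\mathcal M_K}Q-1 . \tag{11}$$

Both $\|\bar F\|$ and $\|\hat F\|$ are at most $2n^{0.1}$. The predictive distribution is itself a mixture, so Eq. (10) applies to it. The event $\Omega_1^c$ contributes $O(n^{-2})$ to the errors. Hence
$$2nG(n)=E[\|\bar F\|^2;\Omega_1]+O(1),\qquad 2nG_{ML}(n)=E[\|\hat F\|^2;\Omega_1]+O(1). \tag{12}$$

### B.3 Localization

By Eq. (8), $Q\ge-2\Xi^2$ on $\{t=1\}$, and
$$Q\le\Xi t-t^2/(2\Lambda^2)\qquad\text{on }\{t>1\}. \tag{13}$$
Eq. (9) gives $\Pi(t\le\tau)\le\tau^d\,\Pi(t=1)$. Let $\tau_0=16\Lambda^3\Xi$. For $\tau\ge\tau_0$,
$$E_\pi[t;\ \tau<t\le2\tau]\le(2\tau)^{d+1}\exp\Big(2\Xi^2+2\Xi\tau-\frac{\tau^2}{2\Lambda^2}\Big)\le e^{\tau(\Lambda+3\Xi-8\Lambda\Xi)}\le e^{-4\tau}.$$
Summing over $\tau=2^i\tau_0$ gives
$$E_\pi[t;\ t>\tau_0]\le e^{-\tau_0}. \tag{14}$$
On $\Omega_1$ we have $Q(\hat F)\ge-1$, so Eq. (13) gives $t(\hat u)\le\tau_0$. Consequently,
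$$\|\bar F\|,\ \|\hat F\|\le C\Lambda^4\Xi\qquad\text{on }\Omega_1. \tag{15}$$
Eqs. (12) and (15) prove the theorem when $d$ is bounded. From now on, $d$ exceeds a sufficiently large constant.

Let $\Omega_2=\{\Xi\le\Lambda^6\}$, so that $P(\Omega_2^c)\le\Lambda^{-20}$. By Eq. (15) and the Cauchy–Schwarz inequality, Eq. (12) remains true with $\Omega_1\cap\Omega_2$ in place of $\Omega_1$. On $\Omega_2$ we have $\tau_0\le\Lambda^{10}$.

### B.4 The Flat Directions

Let $k$ be the largest integer such that $s_{j+1}\ge\Lambda^{70}$ for all $1\le j\le k$. Then $k<d$ and $s_{k+2}<\Lambda^{70}$. If $k+2<d$, Eq. (7) gives
$$1\le s_d\le\Lambda^{70}(eB^2/d)^{(d-k-2)/2}.$$
In either case,
$$d-k\le C\sqrt\kappa/\log\kappa. \tag{16}$$

We call $(u_j)_{j\le k}$ the head and $(u_j)_{j>k}$ the tail. Define the product set
$$\mathcal B=\{u:\ |Z_j|\le\Lambda^{13}\ (j\le k),\quad |Z_j|\le\Lambda^{10}\ (k<j\le d)\}.$$
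For $j\le k$, Eq. (7) gives $s_jv_j^*\ge\Lambda^{69}$. On $\mathcal B$, therefore,
$$\delta:=\sum_{j\le k}|\Delta u_j|/v_j^*\le\Lambda^{-55}.$$
Thus the whole head box lies inside $(0,1)^k$, and the prior is uniform on it. Moreover, $v_j\ge v_j^*/2$ and $R_j\le2R_j^*$ for $j\le k$.

For $u\in\mathcal B$ and $j\le k$, we claim that
$$|\partial_jF_u-\partial_jF_{u^*}|_\xi\le\frac1{v_j^*}\sum_{l>j}\eta_l|Z_l|+4\delta s_j\eta_j . \tag{17}$$
To see this, move the coordinates in each $\partial_jm_i$ from $u^*$ to $u$ in decreasing order, and use Eq. (3) and Lemma 2(d). A coordinate $l>j$ moves while all earlier ones are at their true values, so it contributes at most $\eta_l|Z_l|/v_j^*$. A coordinate $l\le j$ contributes at most $2s_j\eta_j\cdot2|\Delta u_l|/v_l^*$.

Let $T$ be the value of $F$ at the true head and the tail of $u$. Define
$$AZ=\sum_{j\le k}\frac{Z_j}{s_j}\,\partial_jF_{u^*},\qquad F'_u=AZ+T .$$
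Integrating Eq. (17) along the segment between the two heads gives, on $\Omega_2$ and for $u\in\mathcal B$,
$$|F_u-F_u'|_\xi\le5\delta\,\Xi\Lambda^{13}\le\Lambda^{-35},\qquad |Q(F_u)-Q(F'_u)|\le2\Lambda^{-21}. \tag{18}$$
The second bound uses $\|F_u\|\le\Lambda^{14}$.

Differentiating the first inequality of Eq. (8) at $u^*$ gives $|Z_j|\le\Lambda\|AZ\|$. The range $U$ of $A$ is therefore a non-random space of dimension $k$. Since $|\xi(AZ)|\le\Xi\max_{j\le k}|Z_j|$, we have $\|\xi_U\|\le\Lambda\Xi$. Write $P_U$ for the orthogonal projection onto $U$, and $T^\perp=T-P_UT$. Then
$$Q(F')=\tfrac12\|\xi_U\|^2-\tfrac12\|P_UF'-\xi_U\|^2+Q(T^\perp). \tag{19}$$
Now allow the head variable $Z$ in $F'$ to range over $\mathbb R^k$. For tails in $\mathcal B$ we have $\|T\|\le\Lambda^{11}$. Hence, on $\Omega_2$,
$$\|P_UF'-\xi_U\|\le\Lambda^{11}\ \Longrightarrow\ \max_{j\le k}|Z_j|\le\Lambda(\Lambda^7+2\Lambda^{11})\le\Lambda^{13}. \tag{20}$$

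Let $\Pi_0$ be the prior of the tail, conditioned on the tail constraints of $\mathcal B$. Define $d\pi'\propto e^{Q(F')}dZ\,d\Pi_0$, with $Z\in\mathbb R^k$. By Eq. (19), under $\pi'$ the vector $P_UF'-\xi_U$ is standard normal on $U$, and the tail has the law
$$d\pi_1\propto e^{Q(T^\perp)}d\Pi_0 .$$

We compare $\pi$ and $\pi'$ on $\Omega_2$ in three steps.

1. By Eq. (14), conditioning $\pi$ on $\mathcal B$ changes the mean of $F$ by $O(1)$.
2. By Eq. (20) and $k\le\Lambda$, we have $\pi'(\mathcal B^c)\le e^{-\Lambda}$. Since $E_{\pi'}\|F'\|^2\le C\Lambda^{22}$, conditioning $\pi'$ on $\mathcal B$ changes the mean of $F'$ by $O(1)$.
3. By Eq. (18), the two conditional means differ by $O(\Lambda^{-7})$.

Together with Eq. (11), these give
$$\|\bar F-\xi_U-E_{\pi_1}T^\perp\|\le C\qquad\text{on }\Omega_1\cap\Omega_2. \tag{21}$$

### B.5 The Remaining Directions

We first bound the noise. The first $k$ moments depend only on the head, so $T=\sum_{j>k}\sqrt n\,y_jg_j$. Put $\bar Z_l=\Lambda^{10}$ for $l\le d$, and $\bar Z_l=s_l$ for $l>d$. By Lemma 2(d),
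$$\sqrt n|y_j|\le\beta_j:=\sum_{l\le j}c_{jl}\bar Z_l .$$
Lemma 2(e) and Eq. (7) give
$$\sum_je^{j-d}\beta_j\|g_j\|\le\sum_le^{l-d}\bar Z_le^{C\sqrt l}\le e^{C\sqrt\kappa}.$$
Hence $\sum_{j>J}\beta_j\|g_j\|\le1$ for some $J$ with $d\le J\le d+C\sqrt\kappa$.

Let $V$ be the span of $g_j^\perp$, $k<j\le J$, and put
$$Y=\|\xi_V\|+\sum_{j>J}\beta_j|\xi(g_j^\perp)|.$$
Eq. (16) gives $\dim V\le C\sqrt\kappa$. The part of $T^\perp$ with indices $j\le J$ lies in $V$ and has norm at most $\|T^\perp\|+1$. Therefore, for all tails in $\mathcal B$,
$$|\xi(T^\perp)|\le Y(1+\|T^\perp\|),\qquad EY^2\le C\sqrt\kappa. \tag{22}$$

Next, we bound the prior mass. By Lemma 2(d) and (e), $\|T\|\le\sum_{l>k}e^{C\sqrt l}|Z_l|$. By Eq. (7), there is an integer $w\le C\sqrt\kappa/\log\kappa$ such that the terms with $l>d+w$ always sum to at most 1. The other terms sum to at most 1 if each of their $|Z_l|$ is at most $e^{-C\sqrt\kappa}$, for a suitable $C$. By Eq. (9), each of these independent events has $\Pi_0$-probability at least $\Lambda^{-10}e^{-C\sqrt\kappa}$. By Eq. (16), there are $O(\sqrt\kappa/\log\kappa)$ of them. Thus
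$$\Pi_0(\|T\|\le2)\ge\exp(-C\kappa/\log\kappa). \tag{23}$$

The Kullback divergence from $\pi_1$ to $\Pi_0$ is nonnegative. Together with Eqs. (22) and (23), this gives
$$E_{\pi_1}Q(T^\perp)\ge\log\int e^{Q(T^\perp)}d\Pi_0\ge-C\kappa/\log\kappa-3Y-2 .$$
With $a^2=E_{\pi_1}\|T^\perp\|^2$, the left-hand side is at most $Y(1+a)-a^2/2$. Therefore
$$\|E_{\pi_1}T^\perp\|^2\le a^2\le C(Y^2+\kappa/\log\kappa). \tag{24}$$

### B.6 Evaluation of the Errors

Since $\|\xi_U\|\le\Lambda\Xi$, the Cauchy–Schwarz inequality gives
$$E[\|\xi_U\|^2;\Omega_1\cap\Omega_2]=k+O(1).$$
The vectors $\xi_U$ and $E_{\pi_1}T^\perp$ are orthogonal. Eqs. (12), (16), (21), (22) and (24) now give
$$2nG(n)=k+O(\sqrt\kappa+\kappa/\log\kappa)=d+O(\kappa/\log\kappa).$$

For the maximum likelihood method, we work on $\Omega_1\cap\Omega_2$, where $\hat u\in\mathcal B$. By Eqs. (11) and (18), $\hat u$ maximizes $Q(F'_u)$ over $\mathcal B$ up to an error of 3. Let $\hat T$ be the value of $T$ at its tail.

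First compare $\hat u$ with the point that has the same tail and $P_UF'=\xi_U$. This point lies in $\mathcal B$ by Eq. (20). Eq. (19) gives $\|P_UF'_{\hat u}-\xi_U\|^2\le6$.

Next compare $\hat u$ with the point that has the true tail and $P_UF'=\xi_U$. This gives $Q(\hat T^\perp)\ge-3$, so $\|\hat T^\perp\|^2\le C(1+Y^2)$ by Eq. (22).

Thus $\|\hat F-\xi_U-\hat T^\perp\|\le C$, and the same calculation as above gives $2nG_{ML}(n)=d+O(\sqrt\kappa)$.
(End of Proof)

## C Proof of Theorem 3

The claim is trivial for bounded $d$. Otherwise, we use the notation of Appendix B with $K=K_0$, and fix the tail at its true value. Parametrize the head by
$$\alpha=AZ=\sum_{i\le k}\alpha_ie_i,\qquad |\alpha_i|\le r=\kappa^{1/4},$$
where $e_1,\dots,e_k$ is an orthonormal basis of $U$. Then $\|\alpha\|\le\kappa^{3/4}$ and $|Z_j|\le\Lambda^2$. The coordinates of $A^{-1}e_i$ are at most $\Lambda$ in absolute value. The non-random versions of Eqs. (17) and (18) therefore give
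$$\|F_\alpha-\alpha\|\le\Lambda^{-1},\qquad \|\partial F_\alpha/\partial\alpha_i-e_i\|\le\Lambda^{-1}. \tag{25}$$
All these distributions belong to $\mathcal N$, and $\|f_\alpha\|\le Cn^{-0.49}$.

By Eq. (3) and Lemma 2(a), (d) and (e), $\|\partial F_\alpha/\partial\alpha_i\|_4\le C^\kappa=O(n^{0.01})$. By Lemma 2(b), $\|M^2f_\alpha\|\le Cn^{-0.48}$. Hence the Fisher information of the $n$ samples about $\alpha_i$ is
$$I_i=\int\frac{(\partial F_\alpha/\partial\alpha_i)^2}{1+f_\alpha}\,q\,d\nu\le\Big\|\frac{\partial F_\alpha}{\partial\alpha_i}\Big\|^2+\Big\|\frac{\partial F_\alpha}{\partial\alpha_i}\Big\|_4^2\|M^2f_\alpha\|\le1+\frac C\Lambda .$$

Give the $\alpha_i$ independent priors with density $r^{-1}\cos^2(\pi\alpha_i/2r)$ on $[-r,r]$, whose Fisher information is $\pi^2/r^2$. The van Trees inequality (Gill & Levit, 1995), applied with the other coordinates fixed, shows that every estimator satisfies
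$$E(\hat\alpha_i-\alpha_i)^2\ge\frac1{\sup I_i+\pi^2/r^2}\ge1-\frac C{\sqrt\kappa}. \tag{26}$$
Here and below, $E$ averages over both this prior and the samples.

The average Kullback error under this prior is minimized by its predictive density $q(1+\bar f)$, where $\bar f$ is the posterior mean of $f_\alpha$. This density is a mixture with $\|\bar f\|\le Cn^{-0.49}$. When $1+a$ and $1+b$ are at least $M^{-2}$, Taylor's formula gives
$$(1+a)\log\frac{1+a}{1+b}-a+b=\frac{(a-b)^2}2+O\big(M^2(|a|+|b|)^3\big).$$
Apply it to $a=f_\alpha$ and $b=\bar f$, and use Lemma 2(b). Then $2n$ times the minimal average error equals
$$E\|\sqrt n\,\bar f-F_\alpha\|^2+O(1).$$

Put $\hat\alpha=P_U(\sqrt n\,\bar f)$. By Eq. (25), $\|\sqrt n\,\bar f-F_\alpha\|\ge\|\hat\alpha-\alpha\|-1$. Eqs. (26) and (16) give
$$E\|\sqrt n\,\bar f-F_\alpha\|^2\ge\Big(\sqrt{k(1-C/\sqrt\kappa)}-1\Big)^2\ge d-C\sqrt\kappa .$$
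The supremum of the error over $\mathcal N$ is at least its average under the prior, which proves the theorem.
(End of Proof)

## References

Chang, F. C., Kemperman, J. H. B., & Studden, W. J. (1993). A normal limit theorem for moment sequences. *Annals of Probability*, *21*, 1295–1309.

Dette, H., & Studden, W. J. (1997). *The theory of canonical moments with applications in statistics, probability, and analysis*. Wiley.

Doss, N., Wu, Y., Yang, P., & Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, *51*, 62–95.

Ghosal, S., & van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, *29*, 1233–1263.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, *1*, 59–79.

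Heinrich, P., & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, *46*, 2844–2870.

Jia, Z., Polyanskiy, Y., & Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *Proc. of COLT*.

Karlin, S., & McGregor, J. (1959). Random walks. *Illinois Journal of Mathematics*, *3*, 66–81.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

Ohn, I., & Lin, L. (2023). Optimal Bayesian estimation of Gaussian mixtures with growing number of components. *Bernoulli*, *29*. arXiv:2007.09284.

Rousseau, J., & Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society B*, *73*, 689–710.

Sato, K., & Watanabe, S. (2019). Bayesian generalization error of Poisson mixture and simplex Vandermonde matrix type singularity. arXiv:1912.13289.

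Skibinsky, M. (1967). The range of the (n+1)th moment for distributions on [0,1]. *Journal of Applied Probability*, *4*, 543–552.

Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, *13*, 899–933.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge University Press.

Watanabe, S., & Amari, S. (2003). Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation*, *15*, 1013–1033.

Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, *48*, 1981–2007.

Yamazaki, K., Aoyagi, M., & Watanabe, S. (2010). Asymptotic analysis of Bayesian generalization error with Newton diagram. *Neural Networks*, *23*, 35–43.

Zhang, Y., & Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
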